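\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cW}{\mathcal W}
\newcommand{\cN}{\mathcal N}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\hr}{\mathcal H}
\newcommand{\fR}{\mathfrak R}
\newcommand{\fP}{\mathfrak P}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Classical-Quantum Multiple Access Channel with Encoders Conferencing over Classical-Quantum Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We let the encoders of a multiple access channel with classical inputs and quantum output confer over memoryless classical-quantum links, without prior entanglement, and ask which noiseless bit pipe such a link is worth. For a one-way link with two input letters, the smallest pipe that can replace it for every multiple access channel has a rate equal to the Belavkin--Staszewski capacity of the link. This exceeds the Holevo capacity unless the two output states commute. For a one-way link with any finite alphabet we characterize the smallest rate by hidden variable models that reproduce all joint measurements. It is at least the Belavkin--Staszewski capacity, and for distinct pure states it is the logarithm of the alphabet size. We also treat interactive conferences over two links, each of which either sends linearly independent pure states or sends one of two pure states after a random bit flip. Here the supremum of the gain in sum capacity is the sum of the two Belavkin--Staszewski capacities, even when the Holevo capacities are arbitrarily small. All lower bounds are witnessed by classical multiple access channels.
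\end{abstract}

\section{Introduction}
The capacity region of the multiple access channel (MAC) was found by Ahlswede \cite{ahlswede} and Liao \cite{liao}. Willems \cite{willems} allowed the two encoders to confer over noiseless bit pipes and determined the resulting region. One consequence of his theorem is that a bit of conference adds at most one bit to the sum capacity. For channels with two classical inputs and a quantum output (ccq-MACs), the region without conference is due to Winter \cite{winter}, and the region with conference to Boche and N\"otzel \cite{bn}.

In the model of \cite{bn}, a classical signal arrives at the receiver as a quantum state, but arrives at the other sender as a perfect bit. If the senders talk to each other through the same kind of medium as they talk to the receiver, then their links are classical-quantum (cq) channels as well. For classical links this refinement makes no difference: by the network equivalence theorem of Koetter, Effros and M\'edard \cite{kem}, a noisy link can be exchanged for a bit pipe of the same capacity. One might expect the same of a cq link and its Holevo capacity. The link distributes no entanglement, everything that the senders feed into the MAC is classical, and neither sender can learn about the other's message at more than the Holevo rate.

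We show that this expectation is false, and we find the quantity that takes the place of the Holevo capacity. It is obtained by substituting the relative entropy of Belavkin and Staszewski \cite{bs} for the usual one. For one-way links with two input letters, the result can be put as follows.
\begin{center}
\emph{A link is always worth at least its Holevo capacity and at most its Belavkin--Staszewski capacity, and neither bound can be improved.}
\end{center}
The gap can be large. Let a link flip its input $\pm$ with probability $\eps$ and then emit $\sqrt{1-\delta}\,|0\rangle\pm\sqrt\delta\,|1\rangle$, where $0<\delta\le1/2$. Its Holevo capacity is at most the binary entropy $h(\delta)$. Yet for every such $\delta$ there are classical MACs whose sum capacity it raises by an amount arbitrarily close to $1-h(\eps)$. The gain comes from a joint measurement on many link outputs which is selected by the message of the sender who receives them.

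Several earlier results are close to ours. Pereg, Deppe and Boche \cite{pdb} studied noiseless bit and qubit conferences between senders who already share entanglement. Noorzad, Effros, Langberg and Ho \cite{nelh} obtained gains far above the cooperation rate from a third party who sees both messages. Leditzky, Alhejji, Levin and Smith \cite{lals} built MACs from nonlocal games, and our test channels follow this idea.

For pure states, the phenomenon behind our result is the theorem of Pusey, Barrett and Rudolph \cite{pbr}: if independently prepared systems have independent hidden variables, then these variables determine the state. Perry, Jain and Oppenheim \cite{pjo} turned it into a communication task in which a quantum message reveals almost nothing and a classical one must reveal almost everything. Their separation needs zero error, and they note that it disappears at an exponentially small error probability. Montina, Pfaffhauser and Wolf \cite{mpw} expressed the classical cost of simulating a quantum channel as a capacity, for measurements that act on each copy separately. Matsumoto \cite{matsumoto} showed that the Belavkin--Staszewski entropy is the least relative entropy of two distributions from which two given states can be \emph{prepared}. This supplies our upper bounds.

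Matsumoto's theorem does not supply the lower bounds, because a classical conference does not have to prepare any state. It only has to imitate measurement outcomes, and it may do so in a way that is nonlinear in the measurement. Our main step is to prove that, once all joint measurements are admitted, this freedom does not push the relative entropy below the Belavkin--Staszewski value. This is a quantitative Pusey--Barrett--Rudolph theorem for mixed states. In our application the independence of the hidden variables is derived and not assumed.

Two questions are left open. We have no closed formula for general mixed state links with three or more letters, and for two-way conferences we obtain the exact answer only for the two families of links in Theorem \ref{thm:twoway}.

Section \ref{sec:notation} fixes notation, Section \ref{sec:def} defines the model, and Section \ref{sec:results} states the results. The proofs are in Section \ref{sec:proofs}. Subsection \ref{sub:converse} contains the outer bounds on capacity regions. Subsection \ref{sub:test} constructs the test channels, and Subsection \ref{sub:product} extracts a hidden variable model from them. Subsection \ref{sub:balance} gives the measurement that constrains such models, and Subsection \ref{sub:twoway} treats two-way conferences.

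\section{Notation}\label{sec:notation}
Alphabets are finite and Hilbert spaces are finite dimensional, except where stated. Logarithms have base two, $h$ is the binary entropy, and $[n]=\{1,\dots,n\}$. The set of probability measures on a space $\Omega$ is $\fP(\Omega)$. We write $H$ and $S$ for the Shannon and von Neumann entropies, and $I$ for mutual information, classical or quantum. The notation $A-U-B$ means that $A$ and $B$ are independent given $U$. For a real random variable $G$ we put $\mmse(G|V):=\EE\operatorname{Var}(G|V)$.

A \emph{link} $\cN$ is a map $a\mapsto\rho_a$ from an alphabet $\bA$ to the states on a Hilbert space $\hr$. We set $\rho_{a^k}:=\rho_{a_1}\otimes\dots\otimes\rho_{a_k}$, and $\rho_p:=\sum_ap(a)\rho_a$ for $p\in\fP(\bA)$.

Let $D$ be the usual classical or quantum relative entropy. The Belavkin--Staszewski relative entropy is
\begin{equation}
\widehat D(\rho\|\sigma):=\tr\{\sigma\,T\log T\},\qquad T:=\sigma^{-1/2}\rho\,\sigma^{-1/2},
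\end{equation}
if $\supp\rho\subset\supp\sigma$, with the inverse taken on the support, and is $+\infty$ otherwise. One has $\widehat D\ge D$ \cite{hp}. If $\supp\rho\subset\supp\sigma$, equality holds exactly when $\rho$ and $\sigma$ commute \cite[Theorem 4.3]{hm}. We define
\begin{equation}
\chi(p,\cN):=\sum_ap(a)D(\rho_a\|\rho_p),\qquad
\widehat\chi(p,\cN):=\sum_ap(a)\widehat D(\rho_a\|\rho_p).
\end{equation}
Their suprema over $p$ are the Holevo capacity $\chi(\cN)$ and the \emph{Belavkin--Staszewski capacity} $\widehat\chi(\cN)$.

A classical channel $E$ on $\bA$ is a family $(E_a)_{a\in\bA}$ of probability measures on a standard Borel space, which need not be finite. Its output is denoted by $\Lambda$. We put $E_p:=\sum_ap(a)E_a$, $I(p,E):=\sum_ap(a)D(E_a\|E_p)$ and $\capa(E):=\max_pI(p,E)$.

\section{Definitions}\label{sec:def}
A ccq-MAC $\cW$ assigns a state of a system $Q$ to each pair $(x,y)$ of input letters. It is \emph{classical} if all these states commute. Let $\fR(\cW,C_1,C_2)$ be its capacity region under the average error criterion when, per use of $\cW$, sender 1 may send $C_1$ noiseless bits to sender 2, and sender 2 may send $C_2$ bits to sender 1. By \cite{willems} and \cite[Theorems 1 and 3]{bn}, this is the closed set of all $(R_1,R_2)\ge0$ with
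\begin{equation}\label{eq:region}
\begin{aligned}
R_1&\le I(X;Q|Y,U)+C_1, & R_1+R_2&\le I(X,Y;Q|U)+C_1+C_2,\\
R_2&\le I(Y;Q|X,U)+C_2, & R_1+R_2&\le I(X,Y;Q)
\end{aligned}
\end{equation}
for some finite random variables with $X-U-Y$. It is attained by a conference in which each sender forwards a part of its message.

\begin{definition}[Codes for conferencing over cq links]
Let $\cN$ be a link from sender 1 to sender 2, and $\cN'$ a link in the opposite direction. In a code of length $l$, the senders hold independent uniform messages $M_1,M_2$ and private quantum memories, initially in a product state.
\begin{enumerate}
\item Each link is used $l$ times, in an order fixed by the code. For each use, the sender applies to its memory an instrument that may depend on its message. The classical outcome is fed into the link, and the output is added to the memory of the other sender.
\item Each sender then applies a message dependent measurement to its memory. The outcomes are the codewords $X^l$ and $Y^l$.
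\item The receiver estimates $(M_1,M_2)$ by a POVM on the output $Q^l$ of $\cW^{\otimes l}$.
\end{enumerate}
The capacity region $\fR(\cW,\cN,\cN')$ is the closure of the set of rate pairs achievable with vanishing average error probability. We write $0$ for a link with one dimensional output. The largest value of $R_1+R_2$ on a region $\fR(\cdots)$ is denoted by $\Sigma(\cdots)$.
\end{definition}

\begin{definition}[Lower and upper models]
A pair $(C_1,C_2)$ of nonnegative reals is a \emph{lower model} for $(\cN,\cN')$ if $\fR(\cW,C_1,C_2)\subset\fR(\cW,\cN,\cN')$ for every ccq-MAC $\cW$. It is an \emph{upper model} if the reverse inclusion holds for every $\cW$. The \emph{replacement rate} of $\cN$ is
\begin{equation}
\kappa(\cN):=\inf\{C:\ (C,0)\text{ is an upper model for }(\cN,0)\}.
\end{equation}
\end{definition}

\begin{definition}[Product models]
A classical channel $E$ is a \emph{product model} of $\cN$ if for every $k$ and every POVM $(\Pi_z)_{z\in\bZ}$ on $\hr^{\otimes k}$ there is a Markov kernel $\xi$ with
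\begin{equation}\label{eq:model}
\tr\{\rho_{a^k}\Pi_z\}=\int\xi(z|\lambda^k)\,E_{a_1}(d\lambda_1)\cdots E_{a_k}(d\lambda_k)\qquad\forall\,a^k,z.
\end{equation}
Nothing is assumed about the dependence of $\xi$ on the POVM.
\end{definition}

\begin{definition}[Simplicial links]
A link is \emph{prepared from} a channel $\cJ$ with finite output $J$ if $\rho_a=\sum_j\cJ(j|a)\sigma_j$ for some states $\sigma_j$. It is \emph{simplicial} if this holds with $\sigma_j=|\psi_j\rangle\langle\psi_j|$ for linearly independent unit vectors $\psi_j$.
\end{definition}
If $\cN$ is prepared from $\cJ$, then $\cJ$ is a product model of $\cN$. Links with commuting states are simplicial, and so is every link with two input letters (Lemma \ref{lem:simplicial}).

\section{Main Results}\label{sec:results}
The first theorem collects the bounds that follow from standard arguments. It contains the equivalence of classical links and bit pipes as a special case.

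\begin{theorem}[Lower models, and upper models from preparation]\label{thm:basic}\leavevmode
\begin{enumerate}
\item[(a)] The pair $(C_1,C_2)$ is a lower model for $(\cN,\cN')$ if and only if $C_1\le\chi(\cN)$ and $C_2\le\chi(\cN')$.
\item[(b)] If $\cN$ and $\cN'$ are prepared from $\cJ$ and $\cJ'$, then $(\capa(\cJ),\capa(\cJ'))$ is an upper model.
\end{enumerate}
\end{theorem}

The next theorem removes the MAC from the definition of the replacement rate.

\begin{theorem}[Replacement rate of a one-way link]\label{thm:char}
For every link $\cN$,
\begin{equation}\label{eq:char}
\kappa(\cN)=\sup_{p\in\fP(\bA)}\ \inf_E\ I(p,E),
\end{equation}
where $E$ ranges over the product models of $\cN$. The value of $\kappa(\cN)$ is unchanged if only classical MACs are admitted in its definition.
\end{theorem}

We then evaluate this expression.

\begin{theorem}[Evaluation of the replacement rate]\label{thm:eval}
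Every product model $E$ of a link $\cN$ satisfies
\begin{equation}\label{eq:bs}
D(E_p\|E_q)\ge\widehat D(\rho_p\|\rho_q)\qquad\forall\,p,q\in\fP(\bA).
\end{equation}
In particular $\kappa(\cN)\ge\widehat\chi(\cN)$. Moreover:
\begin{enumerate}
\item[(a)] If $\cN$ is simplicial, and in particular if $|\bA|=2$, then $\kappa(\cN)=\widehat\chi(\cN)$.
\item[(b)] If the $\rho_a$ are distinct pure states, then $\kappa(\cN)=\log|\bA|$.
\item[(c)] Suppose that $\chi(\cN)$ is attained by a distribution of full support, as it always is for $|\bA|=2$. Then $\kappa(\cN)=\chi(\cN)$ if and only if all the $\rho_a$ commute.
\end{enumerate}
\end{theorem}

Under the assumption in (c), a one-way link is therefore equivalent to a bit pipe only if it is classical. For two families of links we can go further. A pipe of any finite rate in the backward direction does not lower the rate needed in the forward direction, and the entire value of the link can appear in the sum capacity.

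\begin{theorem}[Two-way conferences and sum capacity]\label{thm:twoway}
Let each of $\cN$ and $\cN'$ be of one of the following types.
\begin{enumerate}
\item[(I)] There are two distinct pure states $\sigma_\pm$ and an $\eps\in[0,1/2]$ with $\rho_\pm=(1-\eps)\sigma_\pm+\eps\sigma_\mp$. In this case $\widehat\chi=1-h(\eps)$.
\item[(II)] The $\rho_a$ are pure, with linearly independent state vectors. In this case $\widehat\chi=\log|\bA|$.
\end{enumerate}
Then $(C_1,C_2)$ is an upper model if and only if $C_1\ge\widehat\chi(\cN)$ and $C_2\ge\widehat\chi(\cN')$. Furthermore,
\begin{equation}\label{eq:sum}
\sup_\cW\big[\Sigma(\cW,\cN,\cN')-\Sigma(\cW,0,0)\big]=\widehat\chi(\cN)+\widehat\chi(\cN').
\end{equation}
Both statements also hold if $\cW$ ranges only over classical MACs.
\end{theorem}

\begin{remark}
Type (I) includes every pair of qubit states with equal spectrum. Links of type (II) exist with any alphabet size and arbitrarily small Holevo capacity. Hence no function of the Holevo capacities bounds the gain in \eqref{eq:sum}. The MACs that approach the supremum depend on the links, and we give no bound on their alphabets.
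\end{remark}

\begin{remark}
The formula $\kappa=\widehat\chi$ does not hold for all links. For pure states, Jensen's inequality gives $\widehat\chi(p,\cN)=\sum_ap(a)\log\tr\{\rho_a\rho_p^{-1}\}\le\log\dim\hr$. So three distinct pure qubit states have $\kappa=\log3>1\ge\widehat\chi$.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Outer bounds and proof of Theorem \ref{thm:basic}}\label{sub:converse}
The converse in \cite{willems,bn} uses only two properties of the conference. We record it in that form.

\begin{lemma}\label{lem:converse}
Consider a sequence of codes for $\cW$ with vanishing error probability. Suppose that for each $l$ there is a finite random variable $U$, jointly distributed with the messages and codewords, such that $(M_1,X^l)-U-(M_2,Y^l)$ and
\[
I(M_1;U|M_2)\le lC_1,\qquad I(M_2;U|M_1)\le lC_2 .
\]
Then every rate pair achieved by the sequence lies in $\fR(\cW,C_1,C_2)$.
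\end{lemma}
\begin{proof}
Let $Q^l$ depend on the other variables only through $(X^l,Y^l)$. By Fano's inequality and the independence of $Y^l$ and $M_1$ given $(M_2,U)$,
\begin{align*}
H(M_1)&=I(M_1;U|M_2)+H(M_1|M_2,U)\\
&\le lC_1+I(M_1;Q^l|M_2,Y^l,U)+o(l)\\
&\le lC_1+S(Q^l|Y^l,U)-S(Q^l|X^l,Y^l)+o(l)\\
&\le lC_1+\sum_iI(X_i;Q_i|Y_i,U)+o(l).
\end{align*}
The bound for $H(M_2)$ is symmetric. Since the messages are independent, $I(M_1,M_2;U)\le l(C_1+C_2)$. The same steps then bound $H(M_1,M_2)$ both by $l(C_1+C_2)+\sum_iI(X_i,Y_i;Q_i|U)+o(l)$ and by $\sum_iI(X_i,Y_i;Q_i)+o(l)$. Adjoining a uniformly random index $i$ to $U$ gives \eqref{eq:region} up to $o(1)$, and the region is closed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:basic}]
(a) By the coding theorem of \cite{holevo,sw}, parts of the messages can be forwarded over the links with vanishing error at any rates below the Holevo capacities. The region \eqref{eq:region} is continuous in $(C_1,C_2)$, so the condition is sufficient.

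For necessity let $\cW$ deliver $y$ noiselessly and ignore $x$, with an alphabet of at least $2^{C_1}$ letters for $y$. Then $(C_1,0)\in\fR(\cW,C_1,C_2)$. Now consider a code over the links. Let $G$ consist of $M_2$ and the memory of sender 2 just before a use of $\cN$, and let $A$ and $K$ be the input and output of that use. Given $A$, the system $K$ is in a product state with $(M_1,G)$. Therefore
\[
I(M_1;K|G)\le S(K)-S(K|A)\le\chi(\cN).
\]
Local operations of sender 2 do not increase $I(M_1;G)$. Thus $I(M_1;Y^l)\le l\chi(\cN)$, and Fano's inequality gives $C_1\le\chi(\cN)$. The bound on $C_2$ is symmetric.

(b) Realize each use of a link as a use of $\cJ$ or $\cJ'$ followed by a state preparation. Let $U=(U_1,\dots,U_{2l})$ be the outputs of these classical channels, in the order of use. By induction on $i$, the message and memory of sender 1 are in a product state with those of sender 2, conditionally on $U^i$. Indeed, each step conditions on an outcome that is produced on one side, and adds to the other side a state determined by this outcome. It follows that $(M_1,X^l)-U-(M_2,Y^l)$.

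It also follows that $I(M_1;U_i|M_2,U^{i-1})$ vanishes if step $i$ uses $\cN'$, and equals $I(M_1;U_i|U^{i-1})\le\capa(\cJ)$ if it uses $\cN$. So $I(M_1;U|M_2)\le l\capa(\cJ)$. The other direction is symmetric, and Lemma \ref{lem:converse} applies.
\end{proof}

\begin{proof}[Proof of ``$\le$'' in Theorem \ref{thm:char}]
Let $C$ exceed the right hand side of \eqref{eq:char}, and take a code for $(\cN,0)$. The link inputs $A^l$ and the codeword $X^l$ are generated from $M_1$ and private randomness. For each message $m_2$, the entire procedure of sender 2 amounts to a POVM on $\rho_{A^l}$ with outcome $Y^l$.

Let $\bar p$ be the average of the laws of $A_1,\dots,A_l$, and choose a product model with $I(\bar p,E)\le C$. Pass $A^l$ through $E$ to obtain $\Lambda^l$. For each $m_2$, generate an outcome $U_{m_2}$ from $\Lambda^l$ by the kernel in \eqref{eq:model}. Put $U:=(U_{m_2})_{m_2}$ and $Y^l:=U_{M_2}$. This leaves the joint law of messages and codewords unchanged. The triple $(M_1,X^l,U)$ is independent of $M_2$, and
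\[
I(M_1;U)\le I(A^l;\Lambda^l)\le l\,I(\bar p,E)\le lC.
\]
By Lemma \ref{lem:converse}, $(C,0)$ is an upper model.
\end{proof}

\subsection{Construction of test channels}\label{sub:test}
An \emph{experiment} of length $n$ on $\cN$ consists of a distribution $p\in\fP(\bA)$ and a finite family of POVMs $(\Pi^b_z)_{z\in\bZ}$, $b\in\bB$, on $\hr^{\otimes n}$. It defines random variables $(A^n,B,Z)$: the $A_i$ are i.i.d.\ with law $p$, the setting $B$ is uniform and independent of them, and $Z$ is the outcome of $\Pi^B$ on $\rho_{A^n}$. A \emph{description} of the experiment is a finite random variable $U$, jointly distributed with these, such that $A^n-U-(B,Z)$.

The next lemma shows that a bound on capacity regions forces the existence of \emph{exact} descriptions. Its test channels reward the senders with extra rate according to an arbitrary payoff function.

\begin{lemma}\label{lem:test}
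Fix an experiment of length $n$ on $\cN$.
\begin{enumerate}
\item[(a)] If $\fR(\cW,\cN,0)\subset\fR(\cW,C_1,C_2)$ for all classical $\cW$, then there is a description with $I(A^n;U)\le nC_1$ and $I(B;U)\le nC_2$.
\item[(b)] If $\Sigma(\cW,\cN,0)\le\Sigma(\cW,0,0)+G$ for all classical $\cW$, then there is a description with $I(A^n;U)+I(B;U)\le nG$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{The channel.} Consider the symbols $x_0=(a^n,t)\in\bA^n\times\{0,1\}$ and $y_0=(b,t',z)\in\bB\times\{0,1\}\times\bZ$. We define a law $P_0$ on pairs $(x_0,y_0)$. Run the experiment, and let $T=T'$ be an independent bit that equals $1$ with probability $1/n$. If $T=0$, replace $Z$ by a fixed letter. Put $H_1:=nH(p)$ and $H_2:=\log|\bB|$.

For a real function $w(x_0,y_0)$ and an integer $L>2\|w\|_\infty$, define a classical MAC $\cW_{w,L}$ as follows. Sender 1 inputs $x_0$ and a string $d\in\{0,1\}^L$, and sender 2 inputs $y_0$. The receiver always obtains $a^n$ and $b$. In addition it obtains $d$ with probability $\frac12+w(x_0,y_0)/L$, and an erasure symbol otherwise. We write $\langle w,P\rangle$ for the mean of $w$ under a law $P$.

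\textbf{Rates achievable over the link.} In a block of length $l$, the senders put $t=t'=1$ in $\lfloor l/n\rfloor$ fixed positions. For each of these positions, sender 1 transmits the component $a^n$ of its letter by $n$ uses of $\cN$. Sender 2 measures the output with $\Pi^b$, where $b$ is the component of its own letter, and uses the outcome as $z$. In the other positions, $t=t'=0$ and $z$ is the fixed letter.

This is time sharing between two memoryless classical MACs with inputs $(a^n,d)$ and $b$. Apply the ordinary coding theorem to each, with $a^n$ distributed as $p^{\otimes n}$ and with $d$ and $b$ uniform. Since $b$ is received noiselessly, we obtain
\begin{equation}\label{eq:ach}
\big(H_1+\tfrac L2+\langle w,P_0\rangle,\ H_2\big)\in\fR(\cW_{w,L},\cN,0).
\end{equation}

\textbf{Rates achievable over pipes.} Let $X-U-Y$ be any inputs to $\cW_{w,L}$. Let $P$ be the law of $(X_0,Y_0)$, and let $h_1$ and $h_2$ be the conditional entropies, given $U$, of the components $a^n$ and $b$. The erasure flag has entropy at most $1$. Given both inputs it has entropy at least $1-\delta_L$, where $\delta_L:=1-h(\frac12+\|w\|_\infty/L)$ tends to zero as $L\to\infty$. The string $d$ arrives with probability $\frac12+\langle w,P\rangle/L$. Hence
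\begin{equation}\label{eq:out}
\begin{aligned}
I(X;Q|Y,U)&\le h_1+\tfrac L2+\langle w,P\rangle+\delta_L,\\
I(Y;Q|X,U)&\le h_2+\delta_L,\\
I(X,Y;Q|U)&\le h_1+h_2+\tfrac L2+\langle w,P\rangle+\delta_L .
\end{aligned}
\end{equation}
Let $\cK$ be the set of all triples $(P,h_1,h_2)$ that arise from some $X_0-U-Y_0$. It is the convex hull of the compact set of triples that arise from product laws. So $\cK$ is compact and convex, and it does not depend on $w$ or $L$.

\textbf{Duality.} Under the hypothesis of (a), combine \eqref{eq:region}, \eqref{eq:ach} and \eqref{eq:out}, and let $L\to\infty$. By compactness, for every $w$ the convex compact set $\cK':=\cK\cap\{h_2\ge H_2-C_2\}$ contains a point with
\[
h_1+\langle w,P-P_0\rangle\ge H_1-C_1 .
\]
The left hand side is affine in the point and in $w$. By the minimax theorem, a single point of $\cK'$ satisfies the inequality for all $w$, and this forces $P=P_0$. We have found a variable $U$ with $X_0-U-Y_0$ under $P_0$ such that $I(A^n;U)\le C_1$ and $I(B;U)\le C_2$.

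Under the hypothesis of (b), the same argument applied to $h_1+h_2+\langle w,P-P_0\rangle$ on $\cK$ gives such a $U$ with $I(A^n;U)+I(B;U)\le G$.

In both cases $T$ and $T'$ are equal and independent given $U$, so $T$ is a function of $U$. Conditioned on $T=1$, the variable $U$ is therefore a description of the experiment. As $T$ is independent of $A^n$,
\[
I(A^n;U)=I(A^n;U|T)\ge\tfrac1nI(A^n;U|T=1),
\]
and the same holds for $B$. This proves both claims.
\end{proof}

Given a description, the letters $A_i$ may be strongly dependent. We remove most of this dependence by revealing a few of them. This is the pinning argument of \cite{montanari,rt}, which we include for completeness.

\begin{lemma}\label{lem:pin}
For every description $U$ of an experiment of length $n$ there is a description $V$ with $I(B;V)=I(B;U)$ and
\begin{equation}\label{eq:pin1}
\sum_{i=1}^nI(A_i;V)\le I(A^n;U)+\sqrt n\log|\bA|
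\end{equation}
that has the following property. Let $q_i$ be the conditional law of $A_i$ given $V$, and $q_{i_1\dots i_k}$ that of $(A_{i_1},\dots,A_{i_k})$. Then for every $k$,
\begin{equation}\label{eq:pin2}
\frac1{n^k}\sum_{i_1,\dots,i_k}\EE\,\|q_{i_1\dots i_k}-q_{i_1}\otimes\dots\otimes q_{i_k}\|_1\le k\sqrt{\frac{\log|\bA|}{\lfloor\sqrt n\rfloor}} .
\end{equation}
\end{lemma}
\begin{proof}
Let $m:=\lfloor\sqrt n\rfloor$. Draw i.i.d.\ uniform indices $I_1,I_2,\ldots\in[n]$ and a uniform $\tau\in\{0,\dots,m-1\}$, independently of everything else. Put $\Xi_t:=(I_t,A_{I_t})$ and $V:=(U,\tau,\Xi_1,\dots,\Xi_\tau)$.

Given $U$, the pair $(B,Z)$ is independent of $(A^n,V)$. So $V$ is a description and $I(B;V)=I(B;U)$. Since the $A_i$ are independent, $\sum_iI(A_i;V)\le I(A^n;V)\le I(A^n;U)+m\log|\bA|$.

The numbers $e_t:=H(A_{I_{t+1}}|I_{t+1},U,\Xi_1,\dots,\Xi_t)$ are nonincreasing and lie in $[0,\log|\bA|]$. By the chain rule, the average of $\EE D(q_{i_1\dots i_k}\|q_{i_1}\otimes\dots\otimes q_{i_k})$ over all index tuples equals
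\[
\sum_{j=0}^{k-1}\EE(e_\tau-e_{\tau+j})\le\sum_{j=0}^{k-1}\frac{j\log|\bA|}m\le\frac{k^2\log|\bA|}{2m}.
\]
The inequalities of Pinsker and Jensen now give \eqref{eq:pin2}.
\end{proof}

\subsection{From upper models to product models}\label{sub:product}
\begin{proof}[Proof of ``$\ge$'' in Theorem \ref{thm:char}]
Assume that $\fR(\cW,\cN,0)\subset\fR(\cW,C,0)$ for all classical $\cW$. We construct, for each $p$ of full support, a product model with $I(p,E)\le C$. This suffices, because for arbitrary $p$ and the uniform distribution $u$, concavity gives $(1-\delta)I(p,E)\le I((1-\delta)p+\delta u,E)$.

Fix such a $p$. A \emph{game} of size $k$ is a real function $w$ on $\bA^k\times\bZ$, where $\bZ=[r]$ for some $r$. Its quantum value is
\[
v_w:=\max_{(\Pi_z)}\sum_{a^k,z}w(a^k,z)\,p^{\otimes k}(a^k)\tr\{\rho_{a^k}\Pi_z\}.
\]
Let $\Theta:=\fP(\fP(\bA))$ carry the weak topology, in which it is compact and metrizable. On $\Theta$ define the continuous functions
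\begin{align*}
v_w(\theta)&:=\int\max_z\sum_{a^k}w(a^k,z)\prod_{i=1}^kq_i(a_i)\ \theta(dq_1)\cdots\theta(dq_k),\\
\iota(\theta)&:=\int D(q\|p)\,\theta(dq).
\end{align*}

\textbf{Step 1: a mixture of product laws.} We claim that there is a $\nu\in\fP(\Theta)$ with
\begin{equation}\label{eq:nu}
\int\iota\,d\nu\le C,\qquad\int v_w(\theta)\,\nu(d\theta)\ge v_w\quad\text{for all rational valued games }w.
\end{equation}
Enumerate these games, and consider the following experiment of length $n$, for large $n$. A setting consists of one of the first $n$ games, of some size $k\le n$, together with $k$ distinct positions in $[n]$. The POVM is an optimal one for that game, applied to those positions.

Lemmas \ref{lem:test}(a) and \ref{lem:pin} give a description $V$ that is independent of $B$. Let $\theta_V:=\frac1n\sum_i\delta_{q_i}$ be the empirical distribution of the conditional laws $q_i$. By \eqref{eq:pin1},
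\[
\EE\,\iota(\theta_V)=\frac1n\sum_iI(A_i;V)\le C+o(1).
\]
Fix a game $w$ and let $n$ be large. Conditioning on a setting does not change the law of $(A^n,V)$, and $Z$ remains independent of $A^n$ given $V$. So for all distinct $i_1,\dots,i_k$,
\[
v_w\le\EE\max_z\sum_{a^k}w(a^k,z)\,q_{i_1\dots i_k}(a^k).
\]
All but a fraction $k^2/n$ of the index tuples have distinct entries. Averaging over the tuples and using \eqref{eq:pin2}, we get $v_w\le\EE\,v_w(\theta_V)+o(1)$. Any weak limit point $\nu$ of the laws of $\theta_V$ satisfies \eqref{eq:nu}.

\textbf{Step 2: removing the mixture.} Fix a rational valued game $w$ and a rational $c<v_w$. Let $w_m$ be the game that consists of $m$ copies of $w$ and pays $1$ if the average of the $m$ payoffs is at least $c$, and $0$ otherwise. Independent optimal measurements show that $v_{w_m}\to1$.

Suppose that $v_w(\theta)<c$. Given all the $q_i$ and any answers, the $m$ payoffs are independent and bounded. Their means are at most the corresponding maxima over $z$, and these maxima are i.i.d.\ with expectation $v_w(\theta)$. Chebyshev's inequality and the law of large numbers give $v_{w_m}(\theta)\to0$.

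Apply \eqref{eq:nu} to $w_m$ and let $m\to\infty$. By dominated convergence, $\nu\{\theta:v_w(\theta)<c\}=0$. There are countably many pairs $(w,c)$, and both values are continuous in $w$. So $\nu$-almost every $\theta$ satisfies $v_w(\theta)\ge v_w$ for all real games. By \eqref{eq:nu}, one such $\theta$ has $\iota(\theta)\le C$.

\textbf{Step 3: the model.} We conclude as in Blackwell's comparison of experiments \cite{blackwell}. For fixed $k$ and $\bZ$, consider the arrays
\[
\Big(\int\xi(z|q^k)\prod_iq_i(a_i)\ \theta(dq_1)\cdots\theta(dq_k)\Big)_{a^k,z}
\]
as $\xi$ ranges over all Markov kernels. They form a convex set, which is compact by weak-$*$ compactness of the kernels, and whose support function is $w\mapsto v_w(\theta)$. Since $v_w(\theta)\ge v_w$ for all $w$, this set contains the array $(p^{\otimes k}(a^k)\tr\{\rho_{a^k}\Pi_z\})_{a^k,z}$ of every POVM.

The case $k=|\bZ|=1$ gives $\int q\,\theta(dq)=p$. Hence $E_a(dq):=q(a)\theta(dq)/p(a)$ defines a classical channel. It satisfies \eqref{eq:model}, and $I(p,E)=\iota(\theta)\le C$.
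\end{proof}

\subsection{A balancing measurement and proof of Theorem \ref{thm:eval}}\label{sub:balance}
The first lemma is Matsumoto's reverse test \cite{matsumoto}.

\begin{lemma}\label{lem:simplicial}
Every link with two input letters is simplicial. If $\cN$ is prepared from $\cJ$ with linearly independent vectors $\psi_j$, then $\widehat D(\rho_p\|\rho_q)=D(\cJ_p\|\cJ_q)$ for all $p,q$. In particular $\widehat\chi(p,\cN)=I(p,\cJ)$.
\end{lemma}
\begin{proof}
Let $\omega:=\rho_0+\rho_1$. On its support, diagonalize $\omega^{-1/2}\rho_1\omega^{-1/2}=\sum_jt_j|e_j\rangle\langle e_j|$, where $t_j\in[0,1]$. The vectors $v_j:=\omega^{1/2}e_j$ are linearly independent, and
\[
\rho_1=\sum_jt_j|v_j\rangle\langle v_j|,\qquad\rho_0=\sum_j(1-t_j)|v_j\rangle\langle v_j|.
\]
Normalizing the $v_j$ proves the first claim.

For the second, linear independence shows that $\supp\rho_p\subset\supp\rho_q$ if and only if $\supp\cJ_p\subset\supp\cJ_q$. Assume this inclusion. The vectors $f_j:=\cJ_q(j)^{1/2}\rho_q^{-1/2}\psi_j$ with $\cJ_q(j)>0$ resolve the identity on $\supp\rho_q$, and their number is its dimension. So they form an orthonormal basis. In this basis $\rho_q^{-1/2}\rho_p\rho_q^{-1/2}$ is diagonal with entries $\cJ_p(j)/\cJ_q(j)$, while $\langle f_j|\rho_q|f_j\rangle=\cJ_q(j)$. The claim follows.
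\end{proof}

The next lemma is the source of all our lower bounds. For fixed signs $s_i=\pm1$, a sum $\sum_{i\le k}s_ix(J_i)$ of i.i.d.\ centered terms has a second moment of order $k$. A measurement can find signs for which the second moment is $o(k)$, however poorly the individual $J_i$ can be distinguished. The construction combines a Hadamard transform of coherent states, as in \cite{guha}, with the idea of estimation with abstention \cite{gendra}. Abstention costs nothing here, because we can try many sign patterns and need only one success.

\begin{lemma}\label{lem:balance}
Let $(\psi_j)$ be linearly independent unit vectors in $\hr$. Let $J_1,J_2,\dots$ be i.i.d.\ indices, and let $x$ be a real function with $\EE x(J_1)=0$. For every $\eta>0$ there are a $k$ and a POVM on $\hr^{\otimes k}$ with outcomes in $\{\pm1\}^k$ whose outcome $S$ on $\psi_{J_1}\otimes\dots\otimes\psi_{J_k}$ satisfies
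\[
\frac1k\,\EE\Big(\sum_{i=1}^kS_i\,x(J_i)\Big)^2\le\eta .
\]
\end{lemma}
\begin{proof}
We may assume $\EE x(J_1)^2=1$. We describe a sequence of isometries and measurements that uses the auxiliary space $\ell^2(\mathbb N_0)$. Their composition is a POVM on the span of the input vectors, which we extend arbitrarily to $\hr^{\otimes k}$. For real $\beta$, let $|\beta\rangle:=e^{-\beta^2/2}\sum_{m\ge0}\beta^m(m!)^{-1/2}e_m$ be the coherent state, so that $\langle\beta|\beta'\rangle=e^{-(\beta-\beta')^2/2}$.

\textbf{Conversion to coherent states.} We use the Gram matrix criterion of \cite{cjw}. The Hermitian matrix with entries
\[
\langle\psi_j|\psi_{j'}\rangle\,e^{\alpha^2(x(j)-x(j'))^2/2}
\]
has unit diagonal, and it is positive definite at $\alpha=0$. Fix an $\alpha>0$ for which it is still positive definite. It is then the Gram matrix of some unit vectors $\zeta_j$. The map $\psi_j\mapsto|\alpha x(j)\rangle\otimes\zeta_j$ preserves inner products and extends to an isometry. We apply it to each system and discard the second factor.

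\textbf{Hadamard transform.} Let $k$ be a power of two, and let $s^1,\dots,s^k\in\{\pm1\}^k$ be the rows of a Hadamard matrix. Put $z_t:=k^{-1/2}\sum_is^t_ix(J_i)$. An orthogonal transformation of the amplitudes preserves the inner products between products of coherent states. So a further isometry, which does not depend on the $J_i$, produces the state $\bigotimes_{t=1}^k|\alpha z_t\rangle$.

\textbf{A test for one factor.} For every real polynomial $P$ there is a finite linear combination $\phi$ of the $e_m$ with $\langle\phi|\alpha z\rangle=P(z)e^{-\alpha^2z^2/2}$ for all real $z$. After rescaling $P$ we have $\|\phi\|\le1$. The test $|\phi\rangle\langle\phi|$ then accepts $|\alpha z\rangle$ with probability
\[
f(z):=P(z)^2e^{-\alpha^2z^2}.
\]
Let $N$ be a standard normal variable. The measure $(1+z^2)e^{-(\alpha^2+1/2)z^2}dz$ has exponential moments, so polynomials are dense in its $L^2$ space. By approximating the indicator function of a short interval around $0$, we can choose $P$ such that
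\[
c:=\EE f(N)>0,\qquad\EE[N^2f(N)]\le c\,\eta/2 .
\]

\textbf{The measurement.} Fix $r$ with $(1-c)^r<\eta/2$, and let $k>r$. Apply the test to each of the factors $1,\dots,r$. Output $s^t$ for the first $t$ that is accepted, and output $s^{r+1}$ if none is. The quantity to be bounded equals
\[
\EE\Big[\sum_{t=1}^rz_t^2f(z_t)\prod_{t'<t}(1-f(z_{t'}))+z_{r+1}^2\prod_{t\le r}(1-f(z_t))\Big].
\]
The rows $s^t$ are orthogonal and $x$ is bounded. By Lindeberg's theorem, $(z_1,\dots,z_{r+1})$ converges in law to a standard normal vector as $k\to\infty$, and the fourth moments stay bounded. The expectation therefore converges to
\[
\sum_{t=1}^r(1-c)^{t-1}\EE[N^2f(N)]+(1-c)^r<\eta .
\]
Any sufficiently large $k$ will do.
\end{proof}

Now let $\cN$ be simplicial with channel $\cJ$. Let the pairs $(A_i,J_i)$ be i.i.d.\ copies of $(A,J)$, which has law $p(a)\cJ(j|a)$, and let $g$ be a real function with $\EE g(A)=0$. Apply Lemma \ref{lem:balance} with $x(j):=\EE[g(A)|J=j]$, and use its POVM on $\rho_{A^k}$. Given $(J^k,S)$, the $A_i$ are independent, with the laws that they have given $J_i$. Splitting the conditional second moment into squared mean and variance, we obtain
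\begin{equation}\label{eq:loss}
\frac1k\,\EE\Big(\sum_{i=1}^kS_i\,g(A_i)\Big)^2\le\mmse(g(A)|J)+\eta .
\end{equation}
In a product model $E$ of $\cN$, the same joint law of $(A^k,S)$ arises by generating $S$ from $\Lambda^k$. Given $(\Lambda^k,S)$ the $A_i$ are again independent, and $S_i^2=1$. So the left hand side of \eqref{eq:loss} is at least $\mmse(g(A)|\Lambda)$. Since $\eta$ is arbitrary, every product model of a simplicial link satisfies
\begin{equation}\label{eq:mmse}
\mmse(g(A)|\Lambda)\le\mmse(g(A)|J)\qquad\text{for all }p\text{ and }g .
\end{equation}
Centering of $g$ is no longer needed, because constants do not affect either side.

\begin{proof}[Proof of Theorem \ref{thm:eval}]
Averaging \eqref{eq:model} shows that $(E_q,E_p)$ is a product model of the two letter link $(\rho_q,\rho_p)$. It is therefore enough to prove \eqref{eq:bs} in the form $D(E_1\|E_0)\ge\widehat D(\rho_1\|\rho_0)$ for $\bA=\{0,1\}$. Such a link is simplicial, with some channel $\cJ$.

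We pass from \eqref{eq:mmse} to relative entropies as in the $\chi^2$ characterization of less noisy channels \cite{mp}. Let $e_0,e_1$ be densities of $E_0,E_1$ with respect to $E_0+E_1$. For $0<t<1$ put
\[
F_E(t):=\int\frac{(e_1-e_0)^2}{(1-t)e_0+te_1}\,d(E_0+E_1).
\]
If $A=1$ with probability $t$, Bayes' rule gives
\[
\mmse(A|\Lambda)=t(1-t)-t^2(1-t)^2F_E(t).
\]
So \eqref{eq:mmse} says that $F_E(t)\ge F_\cJ(t)$ for all $t$. By Taylor's formula with integral remainder and Tonelli's theorem,
\[
D(E_1\|E_0)=\log e\int_0^1(1-t)F_E(t)\,dt,
\]
where both sides may be infinite. Thus $D(E_1\|E_0)\ge D(\cJ_1\|\cJ_0)=\widehat D(\rho_1\|\rho_0)$ by Lemma \ref{lem:simplicial}. This proves \eqref{eq:bs}. It implies $I(p,E)\ge\widehat\chi(p,\cN)$, and Theorem \ref{thm:char} gives $\kappa(\cN)\ge\widehat\chi(\cN)$.

(a) The channel $\cJ$ is a product model, and $I(p,\cJ)=\widehat\chi(p,\cN)$ by Lemma \ref{lem:simplicial}. So the lower bound is attained.

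(b) Two distinct pure states form a simplicial link with $J=A$. By \eqref{eq:mmse}, the measures $E_a$ of any product model are pairwise singular, which is the conclusion of \cite{pbr}. Hence $I(p,E)=H(p)$ for every product model. Theorem \ref{thm:char} gives $\kappa(\cN)=\log|\bA|$.

(c) If all states commute, then $\cN$ is simplicial and $\kappa=\widehat\chi=\chi$. Otherwise let $p$ be optimal for $\chi(\cN)$ with full support, and let $\rho_a$ and $\rho_{a'}$ not commute. Let $\bar A$ be the variable obtained from $A$ by merging $a$ and $a'$, and let $p'$ be $p$ conditioned on $\{a,a'\}$. For any product model,
\[
I(p,E)=I(\bar A;\Lambda)+(p(a)+p(a'))\,I(p',E).
\]
The Holevo information $\chi(p,\cN)$ splits in the same way. By \eqref{eq:bs} and $\widehat D\ge D$, the first term is at least its quantum counterpart. By \eqref{eq:bs} again, $I(p',E)\ge\widehat\chi(p',\cN)$. Therefore
\[
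\kappa(\cN)\ge\chi(\cN)+(p(a)+p(a'))\big[\widehat\chi(p',\cN)-\chi(p',\cN)\big].
\]
The bracket is positive, because $\rho_a$ does not commute with $\rho_{p'}$.
\end{proof}

\subsection{Two-way conferences and proof of Theorem \ref{thm:twoway}}\label{sub:twoway}
If sender 2 can talk back, a classical conference may reveal which measurement is to be imitated. We prevent this by applying the balancing measurement to the blocks of a random partition. The partition has entropy of order $n\log n$, and a conference reveals only $O(n)$ bits of it.

\begin{lemma}\label{lem:hidden}
Let $\cN$ be simplicial with channel $\cJ$, and let $p$, $g$, $\eta$ and $k$ be as in \eqref{eq:loss}. For each multiple $n$ of $k$ there is an experiment of length $n$ with the following property. If $U$ runs through descriptions of these experiments with $I(B;U)=O(n)$, then the descriptions $V$ of Lemma \ref{lem:pin} satisfy
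\[
\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\mmse(g(A_i)|V)\le\mmse(g(A)|J)+\eta .
\]
\end{lemma}
\begin{proof}
Let $B$ be a uniformly random bijection from $[n/k]\times[k]$ to $[n]$. For each $t\in[n/k]$, apply the POVM of \eqref{eq:loss} to the positions $B(t,1),\dots,B(t,k)$. Let $Z=(S_{t,r})$ collect the outcomes. Then
\[
\ell:=\frac1n\sum_{t=1}^{n/k}\Big(\sum_{r=1}^kS_{t,r}\,g(A_{B(t,r)})\Big)^2
\]
has expectation at most $\mmse(g(A)|J)+\eta$.

Put $c_V(i,j):=\operatorname{Cov}(g(A_i),g(A_j)|V)$, which is bounded uniformly in $n$. Since $A^n-V-(B,Z)$,
\begin{equation}\label{eq:cov}
\EE[\ell|V,B,Z]\ge\frac1n\sum_ic_V(i,i)-\frac1n\sum_t\sum_{r\ne r'}\big|c_V(B(t,r),B(t,r'))\big| .
\end{equation}
It remains to show that the expectation of the last term tends to zero.

Fix $r\ne r'$ and put $\Gamma_t:=(B(t,r),B(t,r'))$. The sequence $(\Gamma_t)_t$ is uniform on a set of size $n!/(n-2n/k)!\ge(n/e)^{2n/k}$. Therefore
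\[
\sum_tH(\Gamma_t|V)\ge\frac{2n}k\log\frac ne-I(B;V).
\]
Let $\Gamma$ be $\Gamma_t$ for an independent uniform $t$, and let $\mu$ be the law of $(V,\Gamma)$. Let $\mu_0$ be the product of the law of $V$ with the uniform law on $[n]^2$. The last inequality gives
\[
D(\mu\|\mu_0)=2\log n-H(\Gamma|V)\le2\log e+\frac knI(B;V)=O(1).
\]
By \eqref{eq:pin2} for pairs of indices, $c_V(\Gamma)\to0$ in probability under $\mu_0$. For every event $\Omega$, data processing gives $\mu(\Omega)\log(1/\mu_0(\Omega))\le D(\mu\|\mu_0)+1$. So $c_V(\Gamma)\to0$ in probability under $\mu$ as well, and by boundedness $\EE|c_V(\Gamma)|\to0$. There are only $k(k-1)$ pairs $(r,r')$, so taking expectations in \eqref{eq:cov} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:twoway}]
Links of both types are simplicial, with $\cJ$ a binary symmetric channel for type (I) and the identity for type (II). Lemma \ref{lem:simplicial} gives the stated values $\widehat\chi=\capa(\cJ)$. By Theorem \ref{thm:basic}(b), $(\widehat\chi(\cN),\widehat\chi(\cN'))$ is an upper model, and so is every larger pair. By \eqref{eq:region}, $\Sigma(\cW,C_1,C_2)\le\Sigma(\cW,0,0)+C_1+C_2$. This proves ``$\le$'' in \eqref{eq:sum}.

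\textbf{The cost of a description.} Take $p$ uniform in Lemma \ref{lem:hidden}. We claim that descriptions with $I(B;U)=O(n)$ satisfy
\begin{equation}\label{eq:cost}
\liminf_{n\to\infty}\frac1nI(A^n;U)\ge\widehat\chi(\cN)-\delta(\eta),
\end{equation}
where $\delta(\eta)\to0$ as $\eta\to0$. By \eqref{eq:pin1} it suffices to bound $\frac1n\sum_iI(A_i;V)$.

For type (I) take $g(\pm)=\pm1$, so that $\mmse(g(A)|J)=1-(1-2\eps)^2$. With $u_i:=\EE[g(A_i)|V]$, Lemma \ref{lem:hidden} gives
\[
\frac1n\sum_i\EE u_i^2\ge(1-2\eps)^2-\eta-o(1).
\]
Moreover $I(A_i;V)=\EE\gamma(u_i^2)$, where
\[
\gamma(y):=1-h\Big(\frac{1+\sqrt y}2\Big)=\log e\sum_{m\ge1}\frac{y^m}{2m(2m-1)}
\]
is continuous, increasing and convex on $[0,1]$. Since $\gamma((1-2\eps)^2)=1-h(\eps)$, Jensen's inequality gives \eqref{eq:cost}.

For type (II) take a centered $g$ whose values are at mutual distance at least $2$. Here $\mmse(g(A)|J)=0$. Estimate $A_i$ by the letter whose $g$-value is nearest to $\EE[g(A_i)|V]$. By Chebyshev's inequality and Lemma \ref{lem:hidden}, the error probability, averaged over $i$, is at most $\eta+o(1)$. Fano's inequality gives \eqref{eq:cost}.

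\textbf{Upper models.} Suppose that $\fR(\cW,\cN,\cN')\subset\fR(\cW,C_1,C_2)$ for all classical $\cW$. The senders may ignore $\cN'$, so Lemma \ref{lem:test}(a) applies. It gives descriptions with $I(A^n;U)\le nC_1$ and $I(B;U)\le nC_2$. By \eqref{eq:cost}, $C_1\ge\widehat\chi(\cN)$. Exchanging the senders gives $C_2\ge\widehat\chi(\cN')$.

\textbf{Sum capacity.} Let $G$ be the supremum of $\Sigma(\cW,\cN,0)-\Sigma(\cW,0,0)$ over classical $\cW$, which is finite by the first paragraph. Lemma \ref{lem:test}(b) gives descriptions with $I(A^n;U)+I(B;U)\le nG$. By \eqref{eq:cost}, $G\ge\widehat\chi(\cN)$.

For any $\delta>0$ there is thus a classical MAC $\cW_1$ whose sum capacity $\cN$ raises by more than $\widehat\chi(\cN)-\delta$. Likewise there is a classical MAC $\cW_2$ whose sum capacity $\cN'$ raises by more than $\widehat\chi(\cN')-\delta$. On $\cW_1\otimes\cW_2$ the two codes can be run side by side, each on its own link. Without conference, subadditivity of mutual information for product channels gives
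\[
\Sigma(\cW_1\otimes\cW_2,0,0)\le\Sigma(\cW_1,0,0)+\Sigma(\cW_2,0,0).
\]
The gain for $\cW_1\otimes\cW_2$ therefore exceeds $\widehat\chi(\cN)+\widehat\chi(\cN')-2\delta$, which proves \eqref{eq:sum}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ahlswede} R. Ahlswede, ``Multi-way communication channels'', Proc. 2nd Int. Symp. Inf. Theory, Tsahkadsor, 23--52 (1971).
\bibitem{bs} V. P. Belavkin, P. Staszewski, ``$C^*$-algebraic generalization of relative entropy and entropy'', Ann. Inst. H. Poincar\'e A 37, 51--58 (1982).
\bibitem{blackwell} D. Blackwell, ``Equivalent comparisons of experiments'', Ann. Math. Statist. 24, 265--272 (1953).
\bibitem{bn} H. Boche, J. N\"otzel, ``The classical-quantum multiple access channel with conferencing encoders and with common messages'', Quantum Inf. Process. 13 (2014), arXiv:1310.1970.
\bibitem{cjw} A. Chefles, R. Jozsa, A. Winter, ``On the existence of physical transformations between sets of quantum states'', Int. J. Quantum Inf. 2, 11--21 (2004).
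\bibitem{gendra} B. Gendra, E. Ronco-Bonvehi, J. Calsamiglia, R. Mu\~noz-Tapia, E. Bagan, ``Quantum metrology assisted by abstention'', Phys. Rev. Lett. 110, 100501 (2013).
\bibitem{guha} S. Guha, ``Structured optical receivers to attain superadditive capacity and the Holevo limit'', Phys. Rev. Lett. 106, 240502 (2011).
\bibitem{hm} F. Hiai, M. Mosonyi, ``Different quantum $f$-divergences and the reversibility of quantum operations'', Rev. Math. Phys. 29, 1750023 (2017), arXiv:1604.03089.
\bibitem{hp} F. Hiai, D. Petz, ``The proper formula for relative entropy and its asymptotics in quantum probability'', Commun. Math. Phys. 143, 99--114 (1991).
\bibitem{holevo} A. S. Holevo, ``The capacity of the quantum channel with general signal states'', IEEE Trans. Inf. Theory 44, 269--273 (1998).
\bibitem{kem} R. Koetter, M. Effros, M. M\'edard, ``A theory of network equivalence, Parts I and II'', arXiv:1007.1033.
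\bibitem{lals} F. Leditzky, M. A. Alhejji, J. Levin, G. Smith, ``Playing games with multiple access channels'', Nat. Commun. 11, 1497 (2020).
\bibitem{liao} H. Liao, ``Multiple access channels'', PhD thesis, University of Hawaii (1972).
\bibitem{mp} A. Makur, Y. Polyanskiy, ``Comparison of channels: criteria for domination by a symmetric channel'', IEEE Trans. Inf. Theory 64, 5704--5725 (2018).
\bibitem{matsumoto} K. Matsumoto, ``A new quantum version of $f$-divergence'', arXiv:1311.4722.
\bibitem{montanari} A. Montanari, ``Estimating random variables from random sparse observations'', Eur. Trans. Telecommun. 19, 385--403 (2008).
\bibitem{mpw} A. Montina, M. Pfaffhauser, S. Wolf, ``Communication complexity of channels in general probabilistic theories'', Phys. Rev. Lett. 111, 160502 (2013), arXiv:1301.4441.
\bibitem{nelh} P. Noorzad, M. Effros, M. Langberg, T. Ho, ``On the power of cooperation: can a little help a lot?'', arXiv:1401.6498.
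\bibitem{pdb} U. Pereg, C. Deppe, H. Boche, ``The multiple-access channel with entangled transmitters'', arXiv:2303.10456.
\bibitem{pjo} C. Perry, R. Jain, J. Oppenheim, ``Communication tasks with infinite quantum-classical separation'', Phys. Rev. Lett. 115, 030504 (2015), arXiv:1407.8217.
\bibitem{pbr} M. F. Pusey, J. Barrett, T. Rudolph, ``On the reality of the quantum state'', Nature Phys. 8, 475--478 (2012).
\bibitem{rt} P. Raghavendra, N. Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies'', Proc. SODA, 373--387 (2012).
\bibitem{sw} B. Schumacher, M. D. Westmoreland, ``Sending classical information via noisy quantum channels'', Phys. Rev. A 56, 131--138 (1997).
\bibitem{willems} F. M. J. Willems, ``The discrete memoryless multiple access channel with partially cooperating encoders'', IEEE Trans. Inf. Theory 29, 441--445 (1983).
\bibitem{winter} A. Winter, ``The capacity of the quantum multiple-access channel'', IEEE Trans. Inf. Theory 47, 3059--3065 (2001).
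\end{thebibliography}
\end{document}
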